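\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\err}{\mathscr{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}\ }

\title{The value of low-resolution data in operator learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiresolution operator learning replaces most high-resolution training samples by subsampled ones. We determine how far this can go for encode-approximate-reconstruct operators with Gaussian inputs, when the linear encoder, the Lipschitz approximator and the linear reconstructor are all unknown. For every dataset on a hierarchy of nested discretizations, we find the minimax error up to logarithmic factors. The answer depends on whether the output determines the $p$ latent input variables, which it generically does when the reconstructor has more than $p$ basis functions. In that case one fixed coarse grid suffices to learn the nonlinearity to any accuracy $\eps$, and fine samples are needed only for the two linear components. For a sufficiently regular encoder, about $\eps^{-1}$ fine samples are necessary and sufficient. Without this property about $\eps^{-p}$ are necessary, even in the presence of polynomially many coarse samples. The optimal method regresses coarse inputs on coarse outputs, reversing the direction of ordinary training. As consequences, we obtain the cheapest mixture of resolutions and the exact conditions under which it beats every single resolution by a power of $\eps$.
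\end{abstract}

\noindent\textbf{Keywords:} Operator learning, multiresolution learning, minimax rates, cost--accuracy tradeoff, inverse regression

\section{Introduction}

Operator learning approximates a map between function spaces, typically the solution operator of a partial differential equation, from pairs of inputs and outputs. Each pair is stored on a grid, and the cost of training grows with the size of that grid. A single coarse grid does not in general determine the operator at finer scales \citep{subedi}. It is therefore natural to combine many coarse samples with a few fine ones \citep{sakarvadia}.

\citet{hauck} studied this strategy for an encode-approximate-reconstruct model whose input and output bases are both learned. They formed datasets by subsampling accurate solutions to several resolutions. In their experiments, keeping 5\% of the samples at high resolution gave nearly the accuracy of keeping all of them, and sometimes more. They also observed that little is known about the best tradeoff between cost and accuracy. How many fine samples are really needed, what can be learned from the coarse ones, and which mixture is cheapest?

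The difficulty is that a subsampled pair is not an evaluation of any coarse operator. Its output depends on details of the input that have been discarded. Regressing outputs on coarse inputs thus recovers a blurred version of the nonlinearity, and the blur does not shrink as samples are added. One might conclude that coarse data stop being useful once the target accuracy falls below their discretization error. We show that this is true for the worst Lipschitz nonlinearity and false for a generic one.

Our results concern the operators that the architecture of Hauck and Zhang represents, with Gaussian inputs. They are as follows.
\begin{itemize}\itemsep 0pt
\item We determine, up to logarithmic factors, the minimax error of every multiresolution dataset on nested discretizations (Theorem~\ref{thm:main}). It is a sum of three explicit terms, one for each component of the model.
\item For \emph{separating} approximators, which are generic (Proposition~\ref{prop:generic}), a sample with input discretization error $\sigma\ge\eps$ is worth $(\eps/\sigma)^2$ fully resolved samples when the approximator is learned to accuracy $\eps$. For arbitrary Lipschitz approximators, samples with $\sigma\gg\eps$ are essentially worthless for this purpose.
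\item For any class of separating approximators, including classes of neural networks, the entire dependence on the metric entropy can be paid for with samples on the coarsest grid (Theorem~\ref{thm:entropy}).
\item We find the optimal cost exponents and datasets that attain them (Corollary~\ref{cor:cost}).
\end{itemize}

Section~\ref{sec:setting} defines the problem and reviews earlier work. Section~\ref{sec:results} states the main theorems and derives the optimal datasets. Section~\ref{sec:upper} presents the learning method and proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Multiresolution operator learning}\label{sec:setting}

We first describe the data and the target operators, and then place the problem among existing results.

\subsection{Datasets, targets and minimax error}

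The input $u$ is drawn from a known centered Gaussian measure $\mu$ on a function space. Let $H$ be the closure in $L^2(\mu)$ of the continuous linear functionals of $u$. Its elements are jointly Gaussian, so orthogonal subspaces of $H$ are independent. Outputs lie in a real Hilbert space $\V$, such as $L^2(\Omega)$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norms of $H$, of $\V$ and of linear maps.

Resolutions are indexed by levels $\ell=0,1,2,\dots$. The input discretization of level $\ell$ records finitely many linear functionals, for example the values on a grid. They span a subspace $H_\ell\subset H$ of dimension $m_\ell$, with orthogonal projection $P_\ell$. The output discretization followed by interpolation is a linear projection $T_\ell$ onto a finite-dimensional space $\V_\ell$. All $T_\ell$ are defined on a common subspace of $\V$, for example the continuous functions. We assume
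\[
H_\ell\subset H_{\ell+1},\qquad \tfrac32\le m_{\ell+1}/m_\ell\le \bar m,\qquad \V_\ell\subsetneq\V_{\ell+1},\qquad T_jT_\ell=T_{\min(j,\ell)}.
\]
Dyadically refined grids with piecewise linear interpolation are the standard example.

Fix latent dimensions $p\ge2$ and $q\ge p+1$, with $m_0\ge2p$ and $\dim\V_0\ge q$. Fix also $a,b>0$ and $\sigma_0,\tau_0\in(0,1)$, and put
\[
\sigma_\ell=\sigma_0(m_0/m_\ell)^a,\qquad \tau_\ell=\tau_0(m_0/m_\ell)^b .
\]

\begin{definition}[Target operators]\label{def:class}
The class $\G$ consists of the operators $G=R\circ A\circ E$ of the following form. The encoder is $E(u)=(\zeta_1(u),\dots,\zeta_p(u))$, where the $\zeta_i\in H$ are orthonormal, with span $Z$. The approximator $A:\R^p\to\R^q$ is $1$-Lipschitz with $|A(0)|\le1$. The reconstructor $R:\R^q\to\V$ is a linear isometry. For every $\ell$,
\begin{equation}\label{eq:disc}
\|\zeta-P_\ell\zeta\|\le\sigma_\ell\|\zeta\|\quad(\zeta\in Z),\qquad
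\|v-T_\ell v\|\le\tau_\ell\|v\|\quad(v\in\operatorname{ran}R).
\end{equation}
\end{definition}

This is the model of \citet{hauck} with normalized bases. Condition \eqref{eq:disc} says that the best quadrature for the encoder converges with order $a$ in the number of points, and that interpolation of the reconstructor basis converges with order $b$. The coarsest grid may have any relative error below $100\%$. The latent vector $z=E(u)$ is standard Gaussian in $\R^p$.

\begin{definition}[Dataset and minimax error]
A \emph{multiresolution dataset} has prescribed numbers $N_\ell$ of independent samples of level $\ell$, with $3\le N=\sum_\ell N_\ell<\infty$. A sample of level $\ell$ consists of $(\zeta(u))_{\zeta\in H_\ell}$ and $T_\ell G(u)$, where $u\sim\mu$. We write
\[
n_\ell=\sum_{j\ge\ell}N_j .
\]
A learner maps the dataset to an operator $\widehat G$, whose error is $\E_u\|\widehat G(u)-G(u)\|$ for a fresh input $u$. The \emph{minimax error} $\err(\mathcal C)$ of a class $\mathcal C$ is the infimum of all $t$ such that some learner has error at most $t$, with probability at least $9/10$, for every $G\in\mathcal C$.
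\end{definition}

The learner knows $\mu$, the discretizations and the class, but none of $E$, $A$ and $R$.

\runin{Separation}
The next property says that the output usually determines the latent input in a stable way. It allows the image of $A$ to cross itself. Let $g(r)=r(3+\log_+(1/r))^3$ and $g(0)=0$. This function is increasing, and $g(r)\ge27r$.

\begin{definition}[Separating approximator]
Let
\[
\Lambda_A(z)=\sup_{z'\ne z}\frac{\min(|z-z'|,1)}{g(|A(z)-A(z')|)},\qquad
K(A)=\E\big[\Lambda_A(z)\,e^{|z|^2/(2p)}\big],\quad z\sim N(0,I_p).
\]
For a fixed $K\ge1$, we call $A$ \emph{$K$-separating} if $K(A)\le K$. The corresponding subclass of $\G$ is denoted by $\G_K$.
\end{definition}

Since $\E e^{|z|^2/(2p)}\le2$, every bi-Lipschitz map has $K(A)<\infty$. If $|A(z)-A(z')|\ge|z-z'|/4$ for all $z,z'$, then $K(A)\le1$. Moreover, almost every linear perturbation of any approximator is separating. The proof adapts the covering argument of embedding theory \citep{sauer,baranski}.

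\begin{proposition}[Separation is generic]\label{prop:generic}
Let $A:\R^p\to\R^q$ be $1$-Lipschitz, with $q\ge p+1$. Let $W$ be uniform among the $q\times p$ matrices of Frobenius norm at most $\beta\le1$, and put $A_W(z)=A(z)+Wz$. Then $\E_WK(A_W)\le C_{p,q}\,\beta^{-q}$.
\end{proposition}

\begin{proof}
Fix $z$ and let $\Delta_r=\sup\{|z'-z|:|A_W(z')-A_W(z)|\le r\}$. For $t\ge r$, take an $r$-net of the annulus $t\le|z'-z|\le2t$ with at most $C(t/r)^p$ points. If the annulus contains a point with $|A_W(z')-A_W(z)|\le r$, then some net point satisfies this inequality with $3r$ in place of $r$. For each net point this has probability at most $C\beta^{-q}(r/t)^q$, because $W(z'-z)$ has density at most $C(\beta t)^{-q}$. Summing over the net and over the annuli of radii $t,2t,4t,\dots$ gives $\Prob(\Delta_r>t)\le C\beta^{-q}r/t$. Hence, for $r\le1$,
\[
\E_W\min(\Delta_r,1)\le C\beta^{-q}r(1+\log(1/r)).
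\]
Now $\Lambda_{A_W}(z)\le1+\sum_{k\ge0}\min(\Delta_{2^{-k}},1)/g(2^{-k-1})$, and the $k$th term has expectation at most $C\beta^{-q}(1+k)^{-2}$. Sum over $k$ and integrate over $z$.
\end{proof}

Dividing $A_W$ by two restores the normalization of Definition~\ref{def:class} and at most doubles $K(A_W)$.

\subsection{Brief review of existing results}

Mixtures of resolutions have been studied experimentally by \citet{hauck} and \citet{sakarvadia}, and mixtures of solver fidelities by \citet{setinek}. For a single training grid, \citet{subedi} prove an impossibility theorem for super-resolution and an upper bound under H\"older regularity. Sharp rates are available for linear problems. \citet{jin} and \citet{chen} construct minimax optimal multilevel estimators of linear operators, and the latter also optimize the cost among dense least-squares implementations. \citet{yan} treat functional linear regression with discretely observed functions. For nonlinear operators, including multi-index ones, \citet{liu} prove upper bounds in which the encoding error appears as an additive term. We know of no earlier matching upper and lower bounds for learning nonlinear operators from a mixture of resolutions.

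Multilevel approximation \citep{heinrich,hajiali} also combines many cheap samples with a few expensive ones, and \citet{rowbottom} apply this principle to the training of neural operators. The classical theory evaluates each coarse model at known parameters. In our problem the latent input of a coarse sample is unknown. This is a measurement error of Berkson type, and removing a Gaussian Berkson error by deconvolution is severely ill-posed \citep{delaigle,meister}.

Our method draws on several earlier ideas. Sliced inverse regression \citep{li} rests on the fact that a Gaussian input has a linear conditional mean given its latent variables. Injectivity is used to identify latent variables in measurement error models \citep{schennach} and in nonlinear independent component analysis \citep{hyvarinen,khemakhem}. Iterative refinement of an index space appears in \citet{hristache}. Reusing the coefficients of coarse snapshots to combine fine ones is the bi-fidelity idea of \citet{narayan}.

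\section{Minimax error and optimal datasets}\label{sec:results}

Put $\lambda=\log N$. The letters $c$ and $C$ denote positive constants depending only on $p$, $q$, $a$, $b$, $\sigma_0$, $\tau_0$, $m_0$, $\bar m$, $\dim\V_0$ and $K$. We write $X\lesssim Y$ if $X\le C\lambda^CY$, and $X\simeq Y$ if also $Y\lesssim X$. With minima taken over the levels having $n_\ell\ge1$, define
\begin{align*}
\eps_E&=\min_\ell\big(n_\ell^{-a}+\sigma_\ell\big),&
\eps_A&=\min_\ell\Big(n_\ell^{-1/p}+(\sigma_\ell^2/n_\ell)^{1/(p+2)}\Big),\\
\eps_R&=\max_{\ell\ge0}\frac{\tau_\ell}{1+n_{\ell+1}},&
\eps_A^*&=\min_\ell\big(n_\ell^{-1/p}+\sigma_\ell\big).
\end{align*}

\begin{theorem}[Minimax error of every dataset]\label{thm:main}
For every multiresolution dataset,
\[
\err(\G_K)\simeq\eps_E+\eps_A+\eps_R,\qquad
\err(\G)\simeq\eps_E+\eps_A^*+\eps_R .
\]
The first upper bound is stable. With $\eps=\eps_E+\eps_A+\eps_R$, it still holds if the target is $G+\Delta$, where $G\in\G_K$ and $\Delta$ is any measurable operator with $\|\Delta(u)\|\le\eps^2$ and $\|T_\ell\Delta(u)\|\le\eps^2$ for all $u$ and $\ell$.
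\end{theorem}

Up to constants, $\eps_A\le\eps$ means that $n_\ell\min(1,\eps^2/\sigma_\ell^2)\ge\eps^{-p}$ at some level. This is the exchange rate stated in the introduction.

For a concrete case, suppose that $k\ge1$ samples lie on a fine level with $\sigma_\ell,\tau_\ell\le1/N$ and all others lie on level $0$. Then
\begin{equation}\label{eq:two}
\err(\G_K)\simeq k^{-\min(a,1)}+\min\big(k^{-1/p},N^{-1/(p+2)}\big),\qquad
\err(\G)\simeq k^{-\min(a,1/p)} .
\end{equation}
If $a\ge1$ and the approximator is separating, coarse data reduce the required number of fine samples from $\eps^{-p}$ to $\eps^{-1}$. Over all of $\G$ they gain at most a power of $\log N$.

The same division of labor holds for smaller classes of approximators. Put $\rho=\sqrt p+3\sqrt\lambda$.

\begin{theorem}[Arbitrary classes of approximators]\label{thm:entropy}
Let $\mathcal A$ be any set of $K$-separating approximators, and let $\G(\mathcal A)\subset\G_K$ be the corresponding operators. Let $\mathcal H(t)$ be one plus the logarithm of the smallest size of a $t$-net of $\mathcal A$ in the uniform norm on $\{|z|\le\rho\}$. Then, uniformly in $\mathcal A$,
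\[
\err(\G(\mathcal A))\lesssim\eps_E+\eps_R+\inf_{t>0}\Big(t+\sqrt{\mathcal H(t)/N}\Big).
\]
\end{theorem}

The last term counts all samples equally, whatever their resolution. For example, let $\mathcal A$ consist of the $K$-separating approximators realized by a leaky ReLU architecture of fixed depth with $P$ bounded weights. Up to logarithms, $P/\eps^2$ samples on the coarsest grid then suffice, and the required numbers of finer samples do not depend on $P$.

\runin{Cost and comparison}
Give a dataset the cost $\sum_\ell N_\ell m_\ell^\gamma$, where $\gamma>0$. The choice $\gamma=1$ is the total data size, which Hauck and Zhang use to measure training cost. The choice $\gamma=2$ corresponds to dense attention.

\begin{corollary}[Optimal cost]\label{cor:cost}
Up to powers of $\log(1/\eps)$, the least cost of a dataset with minimax error at most $\eps$ is $\eps^{-\chi}$, with $\chi$ given in Table~\ref{tab:cost}. Multiresolution data have a strictly smaller exponent than single-resolution data
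\begin{itemize}\itemsep 0pt
\item over $\G$, if and only if $b<a$;
\item over $\G_K$, if and only if $b<a$ or $1/p<a<\gamma/2$.
\end{itemize}
\end{corollary}

\begin{table}[htb]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Dataset & Class & Cost exponent $\chi$\\
\midrule
Single resolution & $\G$ or $\G_K$ & $\max(p,1/a)+\gamma/\min(a,b)$\\[2pt]
Multiresolution & $\G$ & $\max\{(1+\gamma)/a,\ \ p+\gamma/a,\ \ \gamma/b\}$\\[2pt]
Multiresolution & $\G_K$ & $\max\{(1+\gamma)/a,\ \ p+\min(2,\gamma/a),\ \ \gamma/b\}$\\
\bottomrule
\end{tabular}
\caption{Optimal cost exponents. The three entries in braces are the costs of the encoder, the approximator and the reconstructor.}\label{tab:cost}
\end{table}

\begin{proof}
By Theorem~\ref{thm:main}, a single resolution $\ell$ has error $\simeq N^{-a}+N^{-1/p}+\sigma_\ell+\tau_\ell$ for both classes. In particular, optimal datasets have $\log N\le C\log(1/\eps)$, and the first row follows.

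For the other rows, note that the cost is at least $n_\ell m_\ell^\gamma$ for every $\ell$, and that adding samples does not increase any of the four rates. We may therefore minimize the cost of each requirement separately and take the union of the resulting datasets. We omit constant factors.

The requirement $\eps_E\le\eps$ asks for $\eps^{-1/a}$ samples with $m_\ell\ge\eps^{-1/a}$. The requirement $\eps_A^*\le\eps$ asks for $\eps^{-p}$ such samples. The requirement $\eps_A\le\eps$ costs
\[
\eps^{-p}\min_\ell m_\ell^\gamma\max(1,m_\ell^{-2a}\eps^{-2}).
\]
The minimum is attained at $\ell=0$ if $\gamma\ge2a$, and at $m_\ell\approx\eps^{-1/a}$ otherwise. Finally, $\eps_R\le\eps$ requires a sample with $m_\ell\ge\eps^{-1/b}$. It is met by taking $\lceil\tau_\ell/\eps\rceil$ samples of level $\ell+1$ for each $\ell$ with $\tau_\ell>\eps$. This costs at most $\eps^{-\max(1,\gamma/b)}\log(1/\eps)$, and the exponent $1$ is dominated by $p$. Comparing the rows gives the last assertions.
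\end{proof}

\begin{remark}
The condition $b<a$ describes outputs that are harder to resolve than inputs. Leaving the \emph{inputs} under-resolved lowers the exponent for $\gamma=1$ only if $a<1/2$, that is, only if quadrature converges more slowly than Monte Carlo. This can happen when the encoder reads point values of a rough field. The reduction in the number of fine samples in \eqref{eq:two} occurs for every $a>1/p$.
\end{remark}

\section{Proposed learning method}\label{sec:upper}

The method first learns the coarse output map $f=T_0G$ and then lifts its values to high resolution. For separating approximators it uses the following observation. Samples with nearly equal outputs have nearly equal latent vectors, while the remaining parts of their inputs are independent and centered. Averaging their coarse inputs therefore removes the discretization error.

Throughout this section, $\eps\ge1/N$ denotes the rate to be proved. The zero operator has bounded error, so we may assume that $\eps\le1/(C\lambda^C)$ for any fixed $C$. In particular, $N$ is large. By \eqref{eq:disc}, inputs $u,u'$ with latent vectors $z,z'$ satisfy
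\begin{equation}\label{eq:coarse}
(1-\tau_0)|A(z)-A(z')|\le\|f(u)-f(u')\|\le2|z-z'| .
\end{equation}
Gaussian concentration gives $\Prob(|z|>\rho)\le N^{-9/2}$. By Cauchy--Schwarz, the event that a training or test latent vector has norm above $\rho$ contributes $\lesssim1/N$ to each expected error below.

We sort the samples by decreasing level and deal them cyclically into $S\lesssim1$ independent batches. For every $\ell$, each batch has at least $\lfloor n_\ell/S\rfloor$ samples of level at least $\ell$. Every sample determines its versions at coarser levels. We write $y_i$ for the level-$0$ output of sample $i$, and $y$ for that of a fresh input $u$. In Sections~\ref{sec:components} and \ref{sec:separating}, the outputs may be perturbed as in Theorem~\ref{thm:main}. All minimizers are chosen measurably.

\subsection{Components of the method}\label{sec:components}

For a linear map $J:\R^r\to H$, let $J(u)\in\R^r$ have coordinates $(Je_i)(u)$. We call $J$ a \emph{probe} if $r\le m_0$ and $\|J\|\le1$. Let $\Pi$ be the orthogonal projection of $H$ onto $Z$. Then
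\begin{equation}\label{eq:probe}
J(u)=Bz+\xi,\qquad Bz=(\Pi J)(u),
\end{equation}
where the $r\times p$ matrix $B$ has the same nonzero singular values as $\Pi J$. The vector $\xi$ is centered, Gaussian and independent of $z$. Its covariance is at most $\nu^2I$, where $\nu=\|(I-\Pi)J\|$.

\runin{Inverse regression}
Take a probe with range in $H_\ell$, a set of $n\ge1$ samples of level at least $\ell$, and a bandwidth $h\in[\eps,1]$. Define
\begin{equation}\label{eq:psi}
\psi(y)=\sum_{i=1}^n\pi_iJ(u_i),\qquad
\pi_i=\frac{\exp(-\|y-y_i\|/h)}{\sum_j\exp(-\|y-y_j\|/h)} .
\end{equation}

\begin{lemma}\label{lem:inverse}
For $G\in\G_K$, with expectation over the samples and the fresh input,
\[
\E|\psi(y)-Bz|\lesssim h+n^{-1/p}+\nu\,(nh^p)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Perturbing the outputs by $\eps^2$ multiplies each $\pi_i$ by a factor between $e^{-4\eps}$ and $e^{4\eps}$. This changes $\psi(y)$ by at most $C\eps\max_i|J(u_i)|$, whose expectation is $\lesssim h$. We may thus assume exact outputs. The weights then depend only on the latent vectors, and
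\[
|\psi(y)-Bz|\le\Big|\sum_i\pi_i\xi_i\Big|+\sum_i\pi_i|z_i-z| .
\]
Shifting the Gaussian density and using the symmetry of a ball gives
\begin{equation}\label{eq:ball}
\Prob(|z_i-z|\le t\mid z)\ge ct^pe^{-|z|^2/2},\qquad 0<t\le1 .
\end{equation}

Given the latent vectors, the first term has mean square at most $m_0\nu^2\max_i\pi_i$. Let $X$ count the indices with $|z_i-z|\le h$. By \eqref{eq:coarse}, the denominator in \eqref{eq:psi} is at least $e^{-2}X$, so $\max_i\pi_i\le2e^2/(1+X)$. A binomial variable with parameters $n,s$ satisfies $\E(1+X)^{-1}\le1/(ns)$. By \eqref{eq:ball}, the first term therefore has expectation at most
\[
C\nu(nh^p)^{-1/2}\,\E e^{|z|^2/4}\le C\nu(nh^p)^{-1/2}.
\]

For the second term, assume that all latent vectors have norm at most $\rho$, and put $d_*=\min_i|z_i-z|$. The indices with $\|y-y_i\|>2d_*+2h\lambda$ have total weight at most $1/N$. For each other index, \eqref{eq:coarse} and $h\ge1/N$ give
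\[
|z_i-z|\le2\rho\,\Lambda_A(z)\,g\Big(\frac{2d_*+2h\lambda}{1-\tau_0}\Big)\lesssim\Lambda_A(z)\big(\min(d_*,1)+h\big).
\]
By \eqref{eq:ball},
\[
\E[\min(d_*,1)\mid z]\le\int_0^1\exp\big(-cnt^pe^{-|z|^2/2}\big)\,dt\le Cn^{-1/p}e^{|z|^2/(2p)} .
\]
Since $K(A)\le K$, the second term has expectation $\lesssim h+n^{-1/p}$.
\end{proof}

\runin{Linear encoder}
The values of $\psi$ serve as labels for a linear regression on fine inputs. Let $\ell_E$ attain $\eps_E$, and fix $\beta\in(0,1/100]$ with $1/\beta\lesssim1$. From a fresh batch take $k=\lfloor n_{\ell_E}/S\rfloor$ samples of level at least $\ell_E$. Let $j\le\ell_E$ be the largest level with $256m_j\le\beta^2k$. It exists because $\eps\ge\eps_E$ is small. Either $j=\ell_E$ or $m_j\gtrsim n_{\ell_E}$, so $\sigma_j\lesssim\eps$. Define
\begin{equation}\label{eq:lad}
\widehat J\in\operatorname*{arg\,min}_{J':\R^r\to H_j\ \text{linear}}\ \sum_{i=1}^k|J'(u_i)-\psi(y_i)| .
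\end{equation}

\begin{lemma}\label{lem:encoder}
Fix a probe $J$ and any measurable $\psi:\V_0\to\R^r$, and let $\alpha=\E_u|\psi(y)-Bz|$. With probability at least $1-2\beta$, we have $\|\widehat J-\Pi J\|\lesssim\alpha+\eps$.
\end{lemma}

\begin{proof}
Symmetrization and the contraction inequality \citep{ledoux} give
\[
\E\sup_{\zeta\in H_j,\ \|\zeta\|=1}\Big|\frac1k\sum_i|\zeta(u_i)|-\sqrt{2/\pi}\Big|\le4\sqrt{m_j/k}\le\beta/4 .
\]
Thus, with probability at least $1-\beta$, we have $k^{-1}\sum_i|\zeta(u_i)|\ge\|\zeta\|/2$ for all $\zeta\in H_j$. Put $J^\circ=P_j\Pi J$, so that $\|J^\circ-\Pi J\|\le\sigma_j$. On this event, the minimality of $\widehat J$ gives
\[
\tfrac12\|\widehat J-J^\circ\|\le\frac1k\sum_i|\widehat J(u_i)-J^\circ(u_i)|\le\frac2k\sum_i|J^\circ(u_i)-\psi(y_i)| .
\]
The right side has expectation at most $2(\alpha+\sqrt{m_0}\,\sigma_j)$. Apply Markov's inequality.
\end{proof}

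\runin{Reconstructor}
Take a fresh batch, and let $w_i$ be the output of sample $i$ at its own level $\ell_i$. For $y'\in\V_0$, put
\[
\Theta(y')=\min_{(c_i)}\Big\{\Big\|y'-\sum_ic_iy_i\Big\|+\sum_i|c_i|(\tau_{\ell_i}+\eps)\Big\},
\]
and let $\widehat R(y')=\sum_ic_iw_i$ for a minimizer $(c_i)$.

\begin{lemma}\label{lem:lift}
Let $G\in\G$ and $\eps\ge\eps_R$. With probability at least $0.98$, every measurable $\V_0$-valued map $\widehat f$ satisfies
\[
\E_u\|\widehat R(\widehat f(u))-G(u)\|\lesssim\eps+\E_u\|\widehat f(u)-f(u)\| .
\]
\end{lemma}

\begin{proof}
Write $v_i=G(u_i)$ and $v=G(u)$. With probability at least $0.99$, all $\|v_i\|\le1+\rho$. Then \eqref{eq:disc} gives
\begin{align*}
\Big\|\sum_ic_i(w_i-v_i)\Big\|&\le\sum_i|c_i|\big((1+\rho)\tau_{\ell_i}+\eps^2\big),\\
(1-\tau_0)\Big\|\sum_ic_iv_i-v\Big\|&\le\Big\|\sum_ic_iy_i-y'\Big\|+\eps^2\sum_i|c_i|+\|y'-f(u)\| .
\end{align*}
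Since $\Theta$ is $1$-Lipschitz, $\|\widehat R(y')-v\|\lesssim\Theta(f(u))+\|y'-f(u)\|$. By Markov's inequality it suffices to prove $\E\,\Theta(f(u))\lesssim\eps$.

Call $v$ \emph{$\ell$-representable} if $v=\sum_ic_iv_i$, where the sum is over samples of level at least $\ell$ and $\sum_i|c_i|\le q$. In that case $\Theta(f(u))\le q(\tau_\ell+2\eps)$. Given finitely many vectors in a space of dimension $q$, choose among them a basis of their span with maximal volume. By Cramer's rule, all the other vectors have coefficients in $[-1,1]$ in this basis; this is the barycentric spanner of \citet{awerbuch}. Thus at most $q$ of the vectors fail to be representable by the others. By exchangeability,
\[
\Prob(v\text{ is not $\ell$-representable})\le\frac q{1+\lfloor n_\ell/S\rfloor}\le\frac{qS}{1+n_\ell}.
\]
Let $\ell_*\le C\lambda$ be the first level with $\tau_{\ell_*}\le1/N$. Split according to the largest $\ell\le\ell_*$ for which $v$ is $\ell$-representable. If there is none, use $\Theta(f(u))\le2\|v\|$. We obtain
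\[
\E\,\Theta(f(u))\lesssim\eps+\frac1N+\sum_{\ell<\ell_*}\frac{\tau_\ell}{1+n_{\ell+1}}\lesssim\eps .\qedhere
\]
\end{proof}

\subsection{Separating approximators}\label{sec:separating}

The variance in Lemma~\ref{lem:inverse} depends on how well the probe is aligned with the unknown encoder. We reach the optimal variance by alternating \eqref{eq:psi} and \eqref{eq:lad}.

\begin{proof}[Proof of the upper bound for $\G_K$ in Theorem~\ref{thm:main}]
Let $\ell$ attain $\eps_A$, and put
\[
\sigma=\sigma_\ell,\qquad\vartheta=\min(1,\eps/\sigma),\qquad\kappa=(1-\sigma_0)/2 .
\]
Then $n_\ell\eps^p\ge\vartheta^{-2}$. We use $S_0=\lceil\log_2N\rceil+1$ rounds and $S=2S_0+2$ batches, and we take $\beta=1/(300S_0)$. Write $s_p$ for the $p$th largest singular value.

\runin{Step 1 (Encoder).}
Each round starts with a probe $J$ that has range in $H_\ell$ and satisfies $s_p(\Pi J)\ge\kappa$. In the first round $J$ is an isometry from $\R^{m_0}$ onto $H_0$, for which $s_p(\Pi J)\ge1-\sigma_0$.

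Use two fresh batches to compute $\psi$ and $\widehat J$, with $n=\lfloor n_\ell/S\rfloor$ and $h=L\eps\le1$, where $L\ge1$. Since $p\ge2$, we have $(nh^p)^{-1/2}\lesssim\vartheta/L$. Apply Lemma~\ref{lem:inverse}, Markov's inequality and Lemma~\ref{lem:encoder}, conditionally on the earlier rounds. With probability at least $1-3\beta$,
\begin{equation}\label{eq:round}
\max\big(\E_u|\psi(y)-Bz|,\ \|\widehat J-\Pi J\|\big)\le\delta:=Q\,(h+\vartheta\nu/L),
\end{equation}
where $Q=C\lambda^C\ge1$ depends neither on $L$ nor on the round. Choose $L=8Q/\kappa^2$. As $\eps$ is small, we may assume $Qh\le\kappa^2/8$. Then $\delta\le\kappa^2/4$.

Let $U:\R^p\to H$ be the isometry whose columns are the leading $p$ left singular vectors of $\widehat J$. The next probe is $J_+=P_\ell U$. Since $s_p(\widehat J)\ge\kappa/2$ and $\|(I-\Pi)\widehat J\|\le\delta$,
\[
\|(I-\Pi)U\|\le2\delta/\kappa,\qquad\|(I-P_\ell)U\|\le\sigma+2\delta/\kappa .
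\]
It follows that $s_p(\Pi J_+)\ge1-\sigma-4\delta/\kappa\ge\kappa$, so the next round can proceed. It also follows that
\[
\nu_+=\|(I-\Pi)J_+\|\le\sigma+4\delta/\kappa\le\sigma+4Qh/\kappa+\nu/2 .
\]
With probability at least $0.99$, all rounds satisfy \eqref{eq:round}. The probe of the last round then has $\nu\le2\sigma+8Qh/\kappa+1/N$. Because $\vartheta\sigma\le\eps$, this round has $\delta\lesssim\eps$. From now on $B$, $\psi$ and $\widehat J$ are those of the last round.

\runin{Step 2 (Approximator).}
Let $B^+$ be the pseudoinverse of $B$. The map $F(x)=T_0RA(B^+x)$ is $(2/\kappa)$-Lipschitz, and $F(Bz)=f(u)$. Take a fresh batch, of size $n'\gtrsim N$. Let $\widehat F$ minimize $\sum_i\|F'(\psi(y_i))-y_i\|$ over all $(2/\kappa)$-Lipschitz maps $F'$ with values in $\V_0$. A minimizer exists by Kirszbraun's extension theorem. Put $d_i=(2/\kappa)|\psi(y_i)-Bz_i|+\eps^2$. Then
\[
\|F(\psi(y_i))-y_i\|\le d_i,\qquad
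\|\widehat F(Bz_i)-F(Bz_i)\|\le\|\widehat F(\psi(y_i))-y_i\|+d_i .
\]
The function $z\mapsto\|\widehat F(Bz)-F(Bz)\|$ is $(4/\kappa)$-Lipschitz. Hence
\[
\E_u\|\widehat F(Bz)-f(u)\|\le\frac2{n'}\sum_id_i+\frac4\kappa\mathcal W_1,
\]
where $\mathcal W_1$ is the Wasserstein distance between $N(0,I_p)$ and the empirical measure of the $z_i$. For $p\ge2$ we have $\E\mathcal W_1\le C(n')^{-1/p}\log(1+n')$ \citep[Theorem~1]{fournier}. Since $\eps\ge N^{-1/p}$, the right side is $\lesssim\eps$ with probability at least $0.99$. Put $\widehat f(u)=\widehat F(\widehat J(u))$. As $\E_u|\widehat J(u)-Bz|\le\sqrt{m_0}\,\delta$, we get $\E_u\|\widehat f(u)-f(u)\|\lesssim\eps$.

\runin{Step 3 (Reconstructor).}
Use the last batch to form $\widehat R$, and return $\widehat G=\widehat R\circ\widehat F\circ\widehat J$. By Lemma~\ref{lem:lift}, its error is $\lesssim\eps$ with probability at least $0.96$.
\end{proof}

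\subsection{Arbitrary classes of approximators}

For Theorem~\ref{thm:entropy} we replace local averaging by a selection rule in the style of \citet{yatracos}.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
We may fix $t\ge1/N$ and take $\eps=\eps_E+\eps_R+t+\sqrt{\mathcal H(t)/N}$. Use four batches. Let $J$ be an isometry from $\R^{m_0}$ onto $H_0$, so that $\|B^+\|\le1/\kappa$ with $\kappa=(1-\sigma_0)/2$.

Compose a $t$-net of $\mathcal A$ with a $t$-net of the linear maps $\R^q\to\V_0$ of norm at most $2$. This gives a set $\mathcal F$ of $2$-Lipschitz maps with $\log|\mathcal F|\lesssim\mathcal H(t)$. One of them, $F^\circ$, is within $(3+\rho)t$ of $T_0RA$ on $\{|z|\le\rho\}$.

\runin{Step 1 (Encoder).}
For $F\in\mathcal F$, let $\iota_F(y)$ minimize $\|F(z')-y\|$ over $|z'|\le\rho$. The candidates for $\psi$ are the maps $B'\iota_F$, where $B'$ ranges over a $t$-net of the $m_0\times p$ matrices of norm at most $1$. They are bounded by $\rho$, and the logarithm of their number is $\lesssim\mathcal H(t)$. If $|z|\le\rho$ and $z'=\iota_{F^\circ}(y)$, then $|A(z')-A(z)|\lesssim t$ by \eqref{eq:coarse}. Hence $|z'-z|\lesssim\Lambda_A(z)t$. Some candidate $\psi^\circ$ therefore has $\alpha:=\E_u|\psi^\circ(y)-Bz|\lesssim t$.

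Let $\omega$ range over the fields $(\psi-\psi')/|\psi-\psi'|$ formed from pairs of candidates, with $0/0=0$. By \eqref{eq:probe},
\[
\Gamma(\psi,\omega):=\E_u\langle J(u)-\psi(y),\omega(y)\rangle=\E_u\langle Bz-\psi(y),\omega(y)\rangle .
\]
Let $\widehat\Gamma$ be the empirical version of the first expression on one batch. The summands are bounded by $|J(u)|+\rho$, so they are sub-Gaussian with parameter $\lesssim1$. A union bound gives $\eta:=\max|\widehat\Gamma-\Gamma|\lesssim\sqrt{\mathcal H(t)/N}$ with probability at least $0.99$.

Choose the candidate $\psi$ that minimizes $\max_\omega|\widehat\Gamma(\psi,\omega)|$. Since $|\Gamma(\psi^\circ,\omega)|\le\alpha$, we have $|\Gamma(\psi,\omega)|\le\alpha+2\eta$ for all $\omega$. The field formed from $\psi$ and $\psi^\circ$ gives
\[
\E_u|\psi(y)-\psi^\circ(y)|=\Gamma(\psi^\circ,\omega)-\Gamma(\psi,\omega)\le2\alpha+2\eta .
\]
Thus $\E_u|\psi(y)-Bz|\lesssim\eps$. Lemma~\ref{lem:encoder}, with $\beta=1/100$, yields $\widehat J$ with $\E_u|\widehat J(u)-\psi(y)|\lesssim\eps$.

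\runin{Step 2 (Approximator and reconstructor).}
Consider the maps $x\mapsto F(\operatorname{proj}(Wx))$. Here $F\in\mathcal F$, $\operatorname{proj}$ is the projection onto $\{|z|\le\rho\}$, and $W$ ranges over a $t$-net of the $p\times m_0$ matrices of norm at most $1/\kappa$. These maps are $(2/\kappa)$-Lipschitz and bounded by $2(1+\rho)$. The one built from $F^\circ$ and an approximation of $B^+$ predicts $y$ from $\psi(y)$ with mean error $\lesssim\eps$. Let $\widehat F$ minimize the empirical version of this error on a third batch. The same union bound gives $\E_u\|\widehat F(\psi(y))-y\|\lesssim\eps$ with probability at least $0.99$. Hence $\E_u\|\widehat F(\widehat J(u))-f(u)\|\lesssim\eps$, and Lemma~\ref{lem:lift} completes the proof.
\end{proof}

\subsection{Approximators without separation}

Without separation we learn $f$ from resolved samples alone, one accuracy scale at a time.

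\begin{proof}[Proof of the upper bound for $\G$ in Theorem~\ref{thm:main}]
Let $\eps=\eps_E+\eps_A^*+\eps_R$, and let $\ell$ be the smaller of the levels attaining $\eps_E$ and $\eps_A^*$. Then $\sigma_\ell\le\eps$ and $n_\ell\ge\max(\eps^{-p},\eps^{-1/a})$. Use two batches, reserve one for Lemma~\ref{lem:lift}, and take $n=\lfloor n_\ell/2\rfloor$ samples of level at least $\ell$ from the other.

Let $t$ range over $1,1/2,\dots,t_*$, where $\eps\le t_*<2\eps$. The first level $j$ with $\sigma_j\le t$ satisfies $j\le\ell$ and $m_j\le Ct^{-1/a}$. Let $\mathcal F_t$ consist of the maps $u\mapsto F(J(u))$, where $J$ and $F$ range over two $t$-nets. The first is a net of the linear maps $\R^p\to H_j$ of norm at most $1$. The second is a net, in the uniform norm on $\{|z|\le\rho\}$, of the $2$-Lipschitz maps $\R^p\to\V_0$ with $\|F(0)\|\le2$. Rounding values on a grid of spacing $ct$ bounds the size of the second net, and gives
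\[
\log|\mathcal F_t|\lesssim t^{-1/a}+t^{-p}.
\]

Put $Q=5\rho$, and call a map \emph{$t$-good at $u$} if it is within $Qt$ of $f(u)$. For some $J$ in the net, $J(u)-z$ has covariance at most $4t^2I$. Some member of $\mathcal F_t$ is therefore $t$-good outside a set of measure $2N^{-9/2}$. Let $\widehat f_t\in\mathcal F_t$ be any map that is $t$-good at all $n$ samples. A map that fails on a set of measure $s$ passes this test with probability at most $e^{-ns}$. Hence, with probability at least $0.99$, all $\widehat f_t$ exist and satisfy
\begin{equation}\label{eq:bad}
\mu(\widehat f_t\text{ is not $t$-good})\lesssim(t^{-1/a}+t^{-p})/n_\ell\le2\eps/t .
\end{equation}

Set $\widetilde f_2=0$. Recursively, let $\widetilde f_t(u)$ be the projection of $\widehat f_t(u)$ onto the ball of radius $3Qt$ about $\widetilde f_{2t}(u)$. Put $\widehat f=\widetilde f_{t_*}$, which is bounded by $6Q$. Suppose that $|z|\le\rho$, so that $\widetilde f_2$ is $2$-good at $u$. If $\widehat f_s$ is $s$-good at $u$ for all $s\ge t$, then no projection is active down to scale $t$, and the later steps move by at most $3Qt$ in total. Therefore
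\[
\|\widehat f(u)-f(u)\|\le4Qt_*+\sum_t8Qt\,\mathbf 1\{\widehat f_t\text{ is not $t$-good at }u\}.
\]
By \eqref{eq:bad}, the mean error is $\lesssim\eps$. Apply Lemma~\ref{lem:lift}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We show that each of $\eps_E$, $\eps_A$ and $\eps_R$ is $\lesssim\err(\G_K)$, and that $\eps_A^*\lesssim\err(\G)$. Since $\G_K\subset\G$, this completes the proof of Theorem~\ref{thm:main}. Fix orthonormal vectors $v_1,\dots,v_q\in\V_0$ and $\zeta_1^0,\dots,\zeta_p^0\in H_0$. Unless stated otherwise, $Re_i=v_i$, and approximators with fewer than $q$ coordinates are padded with zeros. We use the following form of Assouad's lemma \citep{tsybakov}.

\begin{lemma}\label{lem:assouad}
Let $G_\omega\in\mathcal C$ for $\omega\in\{-1,1\}^M$, and let $O_1,\dots,O_M$ be disjoint sets of inputs. Suppose that the restriction of $G_\omega$ to $O_s$ depends only on $\omega_s$, and that its two versions are at distance at least $D$ in $L^1(O_s,\mu;\V)$. Suppose also that flipping one sign changes the law of the dataset by at most $1/2$ in total variation. Then $\err(\mathcal C)\ge MD/16$.
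\end{lemma}

\begin{proof}
Draw $\omega$ uniformly, and estimate $\omega_s$ by the version closer to $\widehat G$ on $O_s$. Each estimate is wrong with probability at least $1/4$. So at least $M/8$ estimates are wrong with probability at least $1/7>1/10$. Each wrong estimate contributes at least $D/2$ to the error.
\end{proof}

\subsection{Encoder}

Let $\ell$ be the first level with $n_{\ell+1}\le m_{\ell+1}/6$. Either $\ell=0$ or $n_\ell>m_\ell/6$, and in both cases $\eps_E\le C\sigma_\ell$. The space $H_{\ell+1}\ominus H_\ell$ has dimension at least $m_{\ell+1}/3\ge2n_{\ell+1}$. Draw $\theta$ uniformly from its unit sphere, and take
\[
\zeta_1=(1-\sigma_\ell^2)^{1/2}\zeta_1^0+\sigma_\ell\theta,\qquad\zeta_i=\zeta_i^0\quad(i\ge2),\qquad A(z)=z .
\]
These operators belong to $\G_K$.

The law of a sample of level at most $\ell$ does not depend on $\theta$. The finer samples depend on $\theta$ only through the $n_{\ell+1}$ numbers $\theta(u_i)$. Let $\theta^\perp$ be the projection of $\theta$ onto the common kernel of these evaluations. The posterior law is invariant under the reflection $\theta\mapsto\theta-2\theta^\perp$. Also $\E\|\theta^\perp\|^2\ge1/2$, so $\|\theta^\perp\|\ge1/2$ with probability at least $1/3$. On this event, the operator and its reflection are at mean distance at least $\sqrt{2/\pi}\,\sigma_\ell$. Every learner thus has error at least $\sigma_\ell/3$ with probability at least $1/6$, and $\err(\G_K)\ge c\eps_E$.

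\subsection{Separating approximators}\label{sec:twist}

We first fix an encoder that is as poorly resolved as \eqref{eq:disc} allows. Since $m_{j+1}-m_j\ge p$, we can choose orthonormal $\theta_{j,1},\dots,\theta_{j,p}\in H_{j+1}\ominus H_j$. Put
\[
\zeta_i=(1-\sigma_0^2)^{1/2}\zeta_i^0+\sum_{j\ge0}(\sigma_j^2-\sigma_{j+1}^2)^{1/2}\theta_{j,i} .
\]
For a sample of level $j$, let $x\in\R^p$ have coordinates $(P_j\zeta_i)(u)$. Then
\begin{equation}\label{eq:channel}
z\mid x\sim N(x,\sigma_j^2I),\qquad x\mid z\sim N\big((1-\sigma_j^2)z,\ \sigma_j^2(1-\sigma_j^2)I\big).
\end{equation}
The rest of the recorded input is independent of $(x,z)$ and can be ignored.

To prevent the outputs alone from revealing the approximator, we perturb it by local twists that preserve the Gaussian measure. Such maps are a standard source of non-identifiability in independent component analysis \citep{pajunen}. Let $\Phi$ apply the standard normal distribution function to each coordinate. For small $h$, the cube $\Phi([-1,1]^p)$ contains $M\ge ch^{-p}$ disjoint balls of radius $h$, with centers $c_s$. For $w$ in the $s$th ball, let $\Xi_\omega$ rotate $w$ about $c_s$, in the first two coordinates, by the angle
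\[
\tfrac15\,\omega_s\big(1-|w-c_s|/h\big).
\]
Let $\Xi_\omega$ be the identity elsewhere. This map preserves volume and is $(6/5)$-Lipschitz, and its inverse is $\Xi_{-\omega}$.

The map $\Psi_\omega=\Phi^{-1}\circ\Xi_\omega\circ\Phi$ therefore preserves $N(0,I_p)$. It is the identity outside $[-1,1]^p$, and the normal density varies by a factor $e^{1/2}$ on $[-1,1]$. So $\Psi_\omega$ and its inverse have Lipschitz constant at most $(6/5)e^{1/2}<2$. Hence $A_\omega=\Psi_\omega/2$ defines an operator in $\G_K$. On a fixed fraction of each ball the two twists differ by at least $ch$, so we can take $D=ch^{p+1}$.

The output reveals $Y=\Psi_\omega(z)$, whose law does not depend on $\omega$. Given $Y$, the vector $x$ has the second law in \eqref{eq:channel}, with $z=\Psi_\omega^{-1}(Y)$. Flipping one sign moves its mean by at most $Ch$, and only on an event of probability at most $Ch^p$. The squared Hellinger distance between the two laws of the dataset is thus at most
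\begin{equation}\label{eq:hellinger}
Ch^p\sum_jN_j\min(1,h^2/\sigma_j^2).
\end{equation}

Put $t=\eps_A/2$. By the definition of $\eps_A$, every level has $n_j\le t^{-p}$ or $n_j\le\sigma_j^2t^{-p-2}$. For $h\le t$ it follows that
\[
h^pn_j\min(1,h^2/\sigma_j^2)\le(h/t)^p .
\]
Merge all levels with $\sigma_j\le h$ into the first of them. Then \eqref{eq:hellinger} is at most $C(h/t)^p\log(2/h)$. Take $h=ct/\lambda$ with $c$ small. Since $t\ge N^{-1/p}/2$, this bound is small enough to make the total variation at most $1/2$. Lemma~\ref{lem:assouad} gives $\err(\G_K)\ge ch\gtrsim\eps_A$.

\subsection{Approximators without separation}

We keep the encoder of Section~\ref{sec:twist} and construct approximators whose level sets have many equal moments. Chebyshev polynomials are a familiar tool for matching moments; see, for example, \citet{kong}.

Let $a_1^\pm,\dots,a_k^\pm\in(-1,1)$ be the points at which the Chebyshev polynomial of degree $k$ equals $\pm1/2$. They are the roots of two polynomials that differ only in the constant term. By Newton's identities,
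\begin{equation}\label{eq:moments}
\sum_{i=1}^k(a_i^+)^n=\sum_{i=1}^k(a_i^-)^n,\qquad0\le n<k .
\end{equation}
The $2k$ points are cosines of distinct multiples of $\pi/(3k)$ in $(0,\pi)$, so they are at least $2/(9k^2)$ apart.

Put $h=c_1\eps_A^*$ with $c_1$ small, and $r=h/(9k^2)$. Place $M\ge ch^{-p}$ disjoint cubes of side $4h$, with centers $c_s$, in $[-1,1]^p$. Define the scalar approximators
\[
A_\omega(z)=\sum_{s=1}^M\sum_{i=1}^k\big(r-|z-c_s-ha_i^{\omega_s}e_1|\big)_+ .
\]
The bumps do not overlap, so these approximators define operators in $\G$. We can take $D=cr^{p+1}$.

Now flip $\omega_s$, and let $j_*$ be the first level with $\sigma_{j_*}<\eps_A^*/2$. Then $n_{j_*}\le(2/\eps_A^*)^p$. A sample is unchanged unless its latent vector lies in the $s$th cube. The samples of level at least $j_*$ therefore contribute at most $(8c_1)^p\le1/4$ to the total variation.

Consider a sample of level $j<j_*$, so that $\sigma_j\ge h$. Condition on $x$, and let $\varphi$ be the density of $N(x,\sigma_j^2I)$. For a measurable $\phi:\R\to[0,1]$, the flip changes $\E[\phi(A_\omega(z))\mid x]$, up to sign, by
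\[
\int_{|w|\le r}\big(\phi(r-|w|)-\phi(0)\big)\sum_{i=1}^k\big[\varphi(c_s+w+ha_i^+e_1)-\varphi(c_s+w+ha_i^-e_1)\big]\,dw .
\]
Fourier inversion gives $\sup|\partial_1^k\varphi|\le\sigma_j^{-p-k}\sqrt{2^kk!}$. Expand $\varphi$ about $c_s+w$ in the direction $e_1$. The terms of degree below $k$ cancel by \eqref{eq:moments}, so the integral is bounded in absolute value by
\[
Cr^p\cdot2k\,\frac{h^k}{k!}\,\sigma_j^{-p-k}\sqrt{2^kk!}\le Ck\sqrt{2^k/k!}.
\]
For $k=\lceil C\lambda\rceil$ this is at most $1/(4N)$. All the coarser samples together thus contribute at most $1/4$. Lemma~\ref{lem:assouad} gives $\err(\G)\ge ch/k^{2p+2}\gtrsim\eps_A^*$.

\subsection{Reconstructor}

Fix $\ell$, take $\zeta_i=\zeta_i^0$, and choose a unit vector $v_*\in\V_{\ell+1}$ with $T_\ell v_*=0$. Then $T_jv_*=0$ for $j\le\ell$ and $T_jv_*=v_*$ for $j>\ell$. Choose $t$ with $\Prob(z_1>t)=1/(4(1+n_{\ell+1}))$, and put
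\[
G_\pm(u)=\frac12\sum_{i=1}^pz_iv_i+\frac16(z_1-t)_+\Big(v_{p+1}\pm\frac{\tau_\ell}2v_*\Big).
\]
As functions of $z$, these maps change distances by factors between $1/4$ and $3/4$. Their values lie in the $q$-dimensional space of vectors $v=\sum_{i\le q}c_iv_i\pm c_{p+1}\tau_\ell v_*/2$. Such a vector has $\|v\|\ge|c_{p+1}|/2$, so it satisfies \eqref{eq:disc}. Taking for $R$ an isometry onto this space shows that $G_\pm\in\G_K$.

The two datasets coincide unless a sample of level above $\ell$ has $z_1>t$, which has probability at most $1/4$. Moreover $0<t\le C\sqrt\lambda$, and $\E(z_1-t)_+\ge c\,\Prob(z_1>t)/(1+t)$. Lemma~\ref{lem:assouad} with $M=1$ gives $\err(\G_K)\gtrsim\tau_\ell/(1+n_{\ell+1})$. Maximizing over $\ell$ completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion and discussion}\label{sec:conclusion}

We have determined what each resolution contributes to learning an encode-approximate-reconstruct operator. The encoder needs about as many resolved samples as a resolved input has coordinates. The reconstructor needs a decreasing number of samples at each finer level. The approximator, whose sample requirement grows exponentially with the latent dimension, can be learned on one fixed grid when it is separating, and needs resolved inputs in the worst case. The gain comes from having more latent outputs than latent inputs, which is possible because the outputs are functions.

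The results assume a known Gaussian input law, fixed latent dimensions, levels chosen in advance, and exact outputs, apart from the perturbation allowed in Theorem~\ref{thm:main}. They cover a PDE solution operator only when it is that close to the model class. The cost measures the dataset and not the running time of our estimators, and we do not claim that gradient descent on the usual pooled loss attains these rates. Finally, our discretizations are nested. The discretization bias that \citet{hauck} observed between grids with few common points lies outside this theory.

\end{document}
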